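# The Exact Cost of Adaptation in Filtering a Random Signal in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A random signal with independent components of variances $Ai^{-(2\beta+1)}$ is observed in Gaussian white noise of intensity $1/n$. We show that the risk of an empirical Bayes filter exceeds that of the Wiener filter asymptotically by $1/((2\beta+1)n)$ if $\beta$ is unknown, and by twice this amount if $A$ is unknown as well. The bounds are nonasymptotic, cover all $\beta>0$, and do not require the signal to be Gaussian. For Gaussian signals we prove that no filter has smaller constants, and that the minimax excess risk over all $\beta>0$ is asymptotically $1/n$ and $2/n$, respectively.

## 1. INTRODUCTION

Suppose that a random sequence $\theta=(\theta_1,\theta_2,\ldots)\in\ell_2$ has to be recovered from the data

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i=1,2,\ldots,\tag{1}$$

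where $n>1$ and the $\xi_i$ are standard normal variables, independent of each other and of $\theta$. The components $\theta_i$ are independent and centered, with variances $Ai^{-(2\beta+1)}$. We call $\beta>0$ the smoothness of the signal and $A>0$ its amplitude. If both are known, one uses the Wiener filter, whose mean-square risk $R^*$ is of order $n^{-2\beta/(2\beta+1)}$. The amount by which the risk of a filter exceeds $R^*$ is called its regret. We ask how small the regret can be when the parameters are unknown.

Belitser and Enikeeva [1] studied a Gaussian signal with $A=1$ and unknown $\beta$. Following the empirical Bayes idea of [2], they maximized the marginal likelihood over a grid of values of $\beta$ and substituted the result into the Wiener filter. Their main theorem states that the regret is $o(R^*)$ for each fixed $\beta$. A pointwise version, with optimality in rate, is given in [3]. The behavior of the method on nonrandom signals is described in [4].

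Better bounds on the regret are available for other procedures. For $A=1$ the Wiener filters form an ordered family of linear smoothers. After truncation and discretization, oracle inequalities for such families can be averaged over $\theta$. This gives regret $O(\sqrt{R^*/n})$ for unbiased risk minimization [5] and $O(n^{-1}\log n)$ for exponential weighting [6]. The best bound known to us comes from the aggregation theorem of Bellec and Yang [7]. It is $C/n$ with an unspecified constant $C$. If $A$ is also unknown, the family is no longer ordered, and the bound of [7] acquires the logarithm of the number of ordered subfamilies used. These inequalities hold for every nonrandom signal, but they do not determine the cost of adaptation in model (1).

Here we determine this cost. For $A=1$ and all $n>1$ and $\beta>0$, the filter that maximizes the marginal likelihood without a grid has regret

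$$\frac1n\left(\frac1{2\beta+1}+\frac2{\log n}+O\Big(\frac{(2\beta+1)^2}{\log^2n}\Big)\right).\tag{2}$$

If $A$ is unknown too, the leading term is exactly doubled. Both expansions remain valid for non-Gaussian signals (Theorem 1). For Gaussian signals, no filter improves either explicit term of (2), or the doubled constant, even on a shrinking neighborhood of a given parameter (Theorem 2). Finally, we find the asymptotic minimax regret over the whole half-line $\beta>0$ (Theorem 3).

Approximating the excess risk of a plug-in predictor by a trace, as we do below, goes back to Kackar and Harville [8]. Such approximations are justified for mixed models in [9], and for Gaussian process regression in [10], where moment bounds and a linearization of the parameter estimator are assumed. The role of kurtosis in small area models is studied in [11]. Efficiency of estimators of the parameters themselves is treated in [12, 13] for known smoothness and in [14] for unknown smoothness. Our upper bound follows the classical scheme of localization followed by a quadratic expansion of the likelihood [15]. Most of the work is in making this scheme uniform over a noncompact parameter set. The lower bound adapts the van Trees argument [16] to a target that depends on the data.

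## 2. MAIN RESULTS

### 2.1. Statement of the Problem and Notation

Put $p=2\beta+1$ and $\gamma=(A,p)$. Let $d\in\{1,2\}$ be the number of unknown parameters. The corresponding parameter sets are

$$\Gamma_1=\{1\}\times(1,\infty),\qquad \Gamma_2=(0,\infty)\times(1,\infty).$$

**Condition E.** We have $\theta_i=A^{1/2}i^{-p/2}\epsilon_i$, where the $\epsilon_i$ are i.i.d. with mean 0, variance 1, finite moments of all orders, and a bounded density.

We assume this condition throughout and write $\kappa=\mathbf E\epsilon_1^4-3$. The setting of [1] is $d=1$ with $\epsilon_i\sim\mathcal N(0,1)$. Define

$$N=(nA)^{1/p},\qquad s_i=(N/i)^p,\qquad w_i=\frac{s_i}{1+s_i}.$$

The Wiener filter is $\theta_i^*=w_iX_i$. It is the best linear filter, and for Gaussian signals it is the posterior mean. For fixed $\gamma$ its risk satisfies

$$R^*=\frac1n\sum_iw_i\sim\frac{\pi}{p\sin(\pi/p)}\,\frac Nn .$$

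(In [1] this constant is printed with $p^2$ in place of $p$.) The regret of an estimator $\tilde\theta$ is

$$\Delta(\tilde\theta,\gamma)=\mathbf E\|\tilde\theta-\theta\|^2-R^*.$$

For Gaussian signals it equals $\mathbf E\|\tilde\theta-\theta^*\|^2$.

The letters $C,c$ denote positive constants that depend only on the law of $\epsilon_1$ and on any indicated subscripts. In particular, they never depend on $n$ or $\gamma$. The symbol $N_0$ denotes a sufficiently large absolute constant. For a random variable $V$ we write $V=\mathcal O(a)$ if $(\mathbf E|V|^q)^{1/q}\le C_qa$ for all $q\ge1$. By Hölder's inequality such bounds can be multiplied. We use the Marcinkiewicz–Zygmund inequality in the following form: if the $z_i$ are independent and centered, and $z_i=\mathcal O(1)$ uniformly in $i$, then

$$\sum_ia_iz_i=\mathcal O\Big(\big(\textstyle\sum_ia_i^2\big)^{1/2}\Big).\tag{3}$$

For $N>1$ put

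$$g(t)=1+t/\log N\quad(d=1),\qquad g(t)=(1,t)^\top\quad(d=2),\qquad g_i=g(\log(i/N)).$$

If $N\ge N_0$, then for all $h\in\mathbb R^d$ and $k\ge0$

$$\sum_{N/2\le i\le N}(h^\top g_i)^2\ge cN|h|^2,\qquad \sum_iw_i^2e^{|g_i|/5}(1+|g_i|)^k\le C_kN.\tag{4}$$

For $d=1$ the first inequality holds because $g_i\ge1/2$ on the given range. For $d=2$ it follows from the convergence of Riemann sums. The second inequality holds because $w_i\le\min(1,N/i)$ and $e^{|g_i|/5}(1+|g_i|)^k\le C_k\max(i/N,N/i)^{1/2}$.

Introduce the matrices

$$I_k=\sum_iw_i^kg_ig_i^\top,\qquad J_k=\sum_iw_i^k(1-w_i)g_ig_i^\top,\qquad I=I_2,\quad J=J_2.$$

By (4), for $N\ge N_0$ the eigenvalues of $I$ lie between $cN$ and $CN$. The regret will be expressed through

$$\rho=\rho(\gamma)=2\operatorname{tr}(I^{-1}J),\qquad \sigma=\operatorname{tr}(I^{-1}JI^{-1}I_4)-2\operatorname{tr}(I^{-1}J_4).$$

**Proposition 1.** *Let $N\ge N_0$. Then*

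$$\Big|\rho-\frac1p-\frac2{\log n}\Big|+|\sigma|\le\frac C{\log^2N}\quad(d=1),\qquad \Big|\rho-\frac2p\Big|+|\sigma|\le\frac{C\log^2N}N\quad(d=2).$$

**Proof.** Let $\psi(x)=(1+x^p)^{-k}\log^jx$, where $2\le k\le5$ and $0\le j\le2$. The first factor is monotone and at most $\min(1,x^{-2})$. Hence, uniformly in $p>1$,

$$\Big|\frac1N\sum_i\psi(i/N)-\int_0^\infty\psi\Big|\le\int_0^{1/N}|\psi|+\frac1N\int_{1/N}^\infty|\psi'|\le\frac{C\log^2N}N .$$

With an error of the same order, we may therefore compute $\rho$ and $\sigma$ from

$$\bar I_k=\int_{\mathbb R}v^kgg^\top e^t\,dt,\qquad \bar J_k=\bar I_k-\bar I_{k+1},\qquad v(t)=\frac1{1+e^{pt}}.$$

Since $(v^ke^t)'=(1-kp(1-v))v^ke^t$, integration by parts gives

$$kp\,\bar J_k=\bar I_k+\int_{\mathbb R}v^k(gg^\top)'e^t\,dt.\tag{5}$$

If $d=2$, then $g'=Dg$ for a constant matrix $D$ with zero trace. Thus $kp\bar J_k=\bar I_k+D\bar I_k+\bar I_kD^\top$, and $2\operatorname{tr}(\bar I_2^{-1}\bar J_2)=2/p$. Moreover, each of the two terms of $\sigma$ equals

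$$\frac1{2p}\big[\operatorname{tr}(\bar I_2^{-1}\bar I_4)+2\operatorname{tr}(\bar I_2^{-1}D\bar I_4)\big],$$

so they cancel.

If $d=1$, then $g'=1/\log N$. The integrals $\int v^k|t|^je^tdt$ are uniformly bounded, and $\bar I_k\ge c$. Hence (5) gives

$$kp\,\bar J_k/\bar I_k=1+2/\log N+O(\log^{-2}N).$$

It remains to take $k=2$ and $k=4$ and to use $p\log N=\log n$. △

### 2.2. Empirical Bayes Approach

Let $\bar\Gamma_d$ be defined as $\Gamma_d$, with $p>1$ replaced by $p\ge3/4$. This enlargement keeps every true parameter away from the boundary. Quantities attached to a trial value $\gamma'\in\bar\Gamma_d$ are marked by a prime. Put $Y_i=\sqrt nX_i$ and

$$Z_n(\gamma')=\sum_i\big[\log(1+s_i')-w_i'Y_i^2\big].$$

This is minus twice the logarithm of the Gaussian marginal likelihood ratio with respect to pure noise. Choose a measurable $\hat\gamma=(\hat A,\hat p)\in\bar\Gamma_d$ and define the filter by

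$$Z_n(\hat\gamma)\le\inf_{\bar\Gamma_d}Z_n+n^{-1},\qquad \hat\theta_i=\hat w_iX_i.\tag{6}$$

Hats mark the quantities attached to $\hat\gamma$.

To see that this definition makes sense, put

$$\zeta_i=\frac{Y_i}{\sqrt{1+s_i}}=\sqrt{w_i}\,\epsilon_i+\sqrt{1-w_i}\,\xi_i,\qquad \eta_i=\zeta_i^2-1,\qquad U=1+\sup_kk^{-2/3}\Big|\sum_{i\le k}\eta_i\Big|.$$

By (3), $\mathbf E(U-1)^q\le C_q\sum_kk^{-q/6}$ for $q>6$, so $U=\mathcal O(1)$. The $i$th term of $Z_n$ equals

$$[\log(1+s_i')-w_i']-w_i's_i\zeta_i^2-w_i'\eta_i.$$

The first two parts are absolutely summable. The third is summable by parts, because $w_i'$ decreases and is $O(i^{-3/4})$. Almost surely the convergence is locally uniform in $\gamma'$, so $Z_n$ is continuous. Its infimum is finite by Lemma 1 below. One can therefore take for $\hat\gamma$ the first point of a fixed dense sequence that satisfies (6).

We shall use the identities

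$$F:=Z_n(\gamma')-Z_n(\gamma)=\sum_i\big[\delta_i-\zeta_i^2(1-e^{-\delta_i})\big],\qquad \delta_i=\log\frac{1+s_i'}{1+s_i},\tag{7}$$

$$(w_i'-w_i)Y_i=\sqrt{1-w_i}\,(1-e^{-\delta_i})\,\zeta_i.\tag{8}$$

For $N\ge N_0$ we write $\gamma'=\gamma_h$, where the local parameter $h\in\mathbb R^d$ is defined by $s_i'=s_i\exp(h^\top g_i)$. Explicitly,

$$h=(p-p')\log N\quad(d=1),\qquad h=\big(p'\log(N'/N),\,p-p'\big)^\top\quad(d=2).$$

In both cases

$$|p'-p|\le|h|,\qquad p'\,|\log(N'/N)|\le|h|.\tag{9}$$

In particular, $\gamma_h\in\bar\Gamma_d$ for all $h$ in the ball $B=\{|h|\le1/10\}$.

The quantities $w_i'$ and $1-e^{-\delta_i}$ are the values at $x=h^\top g_i$ of

$$\omega_i(x)=\frac{w_ie^x}{1-w_i+w_ie^x},\qquad m_i(x)=1-\frac1{1-w_i+w_ie^x}.$$

We have $m_i(0)=0$ and $m_i^{(1)}(0)=w_i$. Both $\omega_i$ and $m_i^{(1)}$ lie between $0$ and $w_ie^{|x|}$. Also $\omega_i^{(1)}=\omega_i(1-\omega_i)$ and $m_i^{(2)}=m_i^{(1)}(1-2\omega_i)$. Consequently,

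$$|\omega_i^{(j)}(x)|+|m_i^{(j)}(x)|\le C_jw_ie^{|x|},\qquad j\ge0.\tag{10}$$

### 2.3. Main Result

Put $\alpha_n=N^{-1/2}+n^{-1/2}$.

**Theorem 1.** *Let Condition E hold and let $\hat\theta$ be defined by* (6). *For all $n>1$ and $\gamma\in\Gamma_d$ we have $|\Delta(\hat\theta,\gamma)|\le C/n$ and*

$$\Big|n\Delta(\hat\theta,\gamma)-\frac1{2\beta+1}-\frac2{\log n}\Big|\le C\,\frac{(2\beta+1)^2}{\log^2n}\qquad(d=1),\tag{11}$$

$$\Big|n\Delta(\hat\theta,\gamma)-\frac2{2\beta+1}\Big|\le C\alpha_n\qquad(d=2).\tag{12}$$

*Moreover, if $N\ge N_0$, then in both cases*

$$|n\Delta(\hat\theta,\gamma)-\rho-\kappa\sigma|\le C\alpha_n.\tag{13}$$

*Remark 1.* The law of the signal enters the approximation (13) only through $\kappa\sigma$. Kurtosis changes both the variance of $\hat\gamma$ and its correlation with the error of the Wiener filter. By Proposition 1, the two effects cancel to the orders shown in (11) and (12).

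**Proof.** Put $\chi_i=\sqrt{w_i}\,\xi_i-\sqrt{1-w_i}\,\epsilon_i$, so that $\sqrt n(\theta_i^*-\theta_i)=\sqrt{w_i}\,\chi_i$. Then $n\Delta(\hat\theta,\gamma)=\mathbf E(L+K)$, where

$$L=\sum_i(\hat w_i-w_i)^2Y_i^2,\qquad K=2\sum_i(\hat w_i-w_i)Y_i\sqrt{w_i}\,\chi_i.\tag{14}$$

If $N<N_0$, Lemma 1 gives $n|\Delta|\le C$, and (11) and (12) follow on increasing $C$. By Proposition 1, it remains to prove (13).

Let $N\ge N_0$ and define

$$S=\sum_iw_i\eta_ig_i,\qquad \tilde S=\sum_iw_i^{3/2}(1-w_i)^{1/2}\zeta_i\chi_ig_i,\qquad h^\circ=I^{-1}S.$$

Direct calculation gives

$$\mathbf E\zeta_i\chi_i=0,\qquad \mathbf E\eta_i^2=2+\kappa w_i^2,\qquad \mathbf E\eta_i\zeta_i\chi_i=-\kappa w_i^{3/2}(1-w_i)^{1/2}.$$

Hence $\mathbf ESS^\top=2I+\kappa I_4$ and $\mathbf E\tilde SS^\top=-\kappa J_4$. The variable $Q=h^{\circ\top}Jh^\circ+2h^{\circ\top}\tilde S$ therefore has mean

$$\mathbf EQ=\rho+\kappa\sigma.$$

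By (3) and (4), $S$ and $\tilde S$ are $\mathcal O(\sqrt N)$, $h^\circ=\mathcal O(N^{-1/2})$, and $Q=\mathcal O(1)$.

Let $\mathcal E$ be the event of Lemma 3. The next estimates are understood after multiplication by its indicator. By that lemma,

$$\hat h\in B,\qquad \hat h-h^\circ=\mathcal O(\alpha_nN^{-1/2}),\qquad \hat h=\mathcal O(N^{-1/2}).$$

From (10) we get $|m_i(x)^2-w_i^2x^2|\le Cw_i^2e^{2|x|}|x|^3$. Using (8), (4), and (3), we obtain

$$L=\sum_iw_i^2(1-w_i)\zeta_i^2(\hat h^\top g_i)^2+\mathcal O(N)|\hat h|^3=\hat h^\top J\hat h+\mathcal O(N^{-1/2}).$$

Next, apply Lemma 2 with $z_i=\sqrt{w_i(1-w_i)}\,\zeta_i\chi_i$. Taylor's formula gives

$$K=2\sum_iz_im_i(\hat h^\top g_i)=2\hat h^\top\tilde S+\mathcal O(\sqrt N)|\hat h|^2 .$$

Replacing $\hat h$ by $h^\circ$, we find that $(L+K-Q)\mathbf 1_{\mathcal E}=\mathcal O(\alpha_n)$.

On the whole probability space, $L+K-Q=\mathcal O(N)$ by Lemma 1. Since $\mathbf P(\mathcal E^c)\le CN^{-3}$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $CN^{-1/2}$. This proves (13). △

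*Remark 2.* Theorem 1 fails for the grid of step $\log^{-2}n$ suggested in [1]. Let the signal be Gaussian, and let $\beta$ be a midpoint of that grid lying in a fixed compact subset of $(0,\infty)$. Then every grid point has $|h|\ge1/(p\log n)$. Summing the squares of (8) over $N/2\le i\le N$ shows that the regret is at least of order $R^*/\log^2n$.

### 2.4. Lower Bound

**Theorem 2.** *Let the signal be Gaussian, and let $\gamma\in\Gamma_d$ satisfy $N\ge N_0$ and $2\beta>N^{-1/4}$. Put $H=[-N^{-1/4},N^{-1/4}]^d$. Then every estimator $\tilde\theta$ satisfies*

$$\sup_{h\in H}\big[n\Delta(\tilde\theta,\gamma_h)-\rho(\gamma_h)\big]\ge-CN^{-1/2}.\tag{15}$$

*Consequently, for every nonempty open subset $V$ of $\Gamma_d$ with compact closure in $\Gamma_d$,*

$$\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\gamma\in V}\ (2\beta+1)\,n\,\Delta(\tilde\theta,\gamma)=d.\tag{16}$$

By (13) and (15), no filter improves on the risk of $\hat\theta$ by more than $C\alpha_n/n$ throughout this neighborhood. In particular, the term $2/\log n$ in (11) is also unavoidable.

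**Proof.** By (9), $\gamma_h\in\Gamma_d$ for $h\in H$. Also $H\subset B$ if $N_0$ is large. Put $r=N^{-1/4}$ and give $h$ the density

$$\lambda(h)=\prod_{j=1}^dr^{-1}\cos^2\frac{\pi h_j}{2r},\qquad h\in H.$$

In this proof $\mathbf E$ refers to the joint law of $(h,Y)$. We have $\mathbf Eh=0$ and $\mathbf E|\nabla\log\lambda|^2=d\pi^2r^{-2}$. Write $\omega_i=\omega_i(h^\top g_i)$, and define $I(h)$ and $J(h)$ as $I$ and $J$ with $\omega_i$ in place of $w_i$.

Since $\sum_i\delta_i^2<\infty$, Kakutani's theorem shows that the laws of $Y$ under $\gamma_h$ and $\gamma$ are equivalent, with likelihood ratio $e^{-F(h)/2}$. By Lemma 2 and decomposition (22) below, $F$ is continuously differentiable and can be differentiated termwise. Thus

$$\ell:=\nabla\log(\lambda e^{-F/2})=\nabla\log\lambda+\frac12\sum_j\omega_j\tilde\eta_jg_j,\qquad \tilde\eta_j=(1-\omega_j)Y_j^2-1.$$

Given $h$, the $\tilde\eta_j$ are independent centered $\chi_1^2$ variables, with second moment 2 and third moment 8. Set

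$$u_i=\sqrt n\,\tilde\theta_i-\omega_iY_i,\qquad v_i=Y_i\,c_i^\top\ell,\qquad c_i=w_i(1-w_i)I^{-1}g_i.$$

Then $\mathbf E\,n\Delta(\tilde\theta,\gamma_h)=\sum_i\mathbf Eu_i^2$, and we may assume this sum is finite.

Write $c_i^\top\ell$ as $a_i\tilde\eta_i$ plus a variable that is conditionally independent of $\tilde\eta_i$. This gives

$$\mathbf E(v_i^2\mid h)=\frac1{1-\omega_i}\Big[\frac12c_i^\top I(h)c_i+8a_i^2+4a_ib_i+b_i^2\Big],$$

where $a_i=\omega_ic_i^\top g_i/2$ and $b_i=c_i^\top\nabla\log\lambda$. We have

$$\frac1{1-\omega_i}=\frac{1-w_i+w_ie^{h^\top g_i}}{1-w_i},\qquad |c_i|\le\frac{Cw_i(1-w_i)|g_i|}N.\tag{17}$$

By (4), the terms containing $a_i$ or $b_i$ contribute at most $CN^{-1}(1+r^{-2})\le CN^{-1/2}$ to $\sum_i\mathbf Ev_i^2$.

The product $u_iv_i$ is integrable, and $\lambda$ vanishes on the boundary of $H$. Integrating by parts in $h$ for fixed $Y$, we get

$$\mathbf Eu_iv_i=\mathbf E\big[c_i^\top g_i\,\omega_i(1-\omega_i)Y_i^2\big]=\mathbf E\big[c_i^\top g_i\,\omega_i\big].$$

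The inequality $u_i^2\ge4u_iv_i-4v_i^2$ now yields

$$\mathbf E\big[n\Delta(\tilde\theta,\gamma_h)-\rho(\gamma_h)\big]\ge\mathbf E\Psi(h)-CN^{-1/2},$$

where

$$\Psi(h)=4\sum_ic_i^\top g_i\,\omega_i-2\sum_i\frac{c_i^\top I(h)c_i}{1-\omega_i}-2\operatorname{tr}\big(I(h)^{-1}J(h)\big).$$

Here we used that the vectors $g_i$ attached to $\gamma_h$ and to $\gamma$ differ by one nonsingular linear map, which does not change the trace.

At $h=0$ both sums equal $\operatorname{tr}(I^{-1}J)$, so $\Psi(0)=0$. By (4) and (10), on $B$ the matrices $I(h)$ and $J(h)$ and their first two derivatives are bounded by $CN$, and the eigenvalues of $I(h)$ are at least $cN$. Together with (17), this shows that the second derivatives of $\Psi$ are bounded by $C$. Since $\mathbf Eh=0$, we obtain $|\mathbf E\Psi(h)|\le Cr^2$, and (15) follows.

For fixed $\gamma$ the set $\{\gamma_h:h\in H\}$ shrinks to $\gamma$, because of (9) and $\log(A'/A)=h^\top g_1=O(N^{-1/4}\log N)$. Hence (16) follows from (15), Proposition 1, and Theorem 1. △

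*Remark 3.* Replace $g_i$ by $-\log i$ if $d=1$, and by $(1,-\log i)^\top$ if $d=2$. This leaves $\rho$ unchanged and turns $I/2$ into the Fisher information for $p$ or $(\log A,p)$. Since $n\,\partial w_i^2/\partial n=2w_i^2(1-w_i)$, we have $\rho/n=\partial(\log\det I)/\partial n$. The same expression results from formally differentiating the redundancy formula of [17] and using the relation between relative entropy and mismatched estimation [18]. For causal filtering, see [19]. Our proofs do not use this formal argument.

### 2.5. Minimax Regret over All Degrees of Smoothness

If $\beta$ is of order $\log n$ or larger, then $N$ is bounded, and Theorem 1 gives only the bound $C/n$. A small change of the filter handles this range. Put $\nu=\max(2,\hat N)+1/2$ and

$$\check\theta_i=\begin{cases}X_i,&\text{if }\hat p\ge\hat N^2\text{ and }i\le\nu,\\ \hat\theta_i,&\text{otherwise.}\end{cases}$$

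**Theorem 3.** *Let the signal be Gaussian. Fix $A_0\in(0,1]$ and put $\Gamma=\{\gamma\in\Gamma_d:A\ge A_0\}$. Then*

$$\lim_{n\to\infty}n\inf_{\tilde\theta}\sup_{\gamma\in\Gamma}\Delta(\tilde\theta,\gamma)=\lim_{n\to\infty}n\sup_{\gamma\in\Gamma}\Delta(\check\theta,\gamma)=d.$$

**Proof.** The lower bound follows from (16), applied to sets $V\subset\Gamma$ on which $\beta$ is arbitrarily small.

For the upper bound, take any sequence $\gamma=\gamma_n\in\Gamma$. Then $N^p=nA\to\infty$, so eventually $N>1$. Put $\check L=n\|\check\theta-\theta^*\|^2$. A modified coordinate contributes $(1-w_i)\zeta_i^2$ to $\check L$. Since $\sum_{i\le k}\zeta_i^2\le Uk$, Lemma 1 gives

$$\check L\le L+U\nu=\mathcal O(N).\tag{18}$$

Let $N_*=\max(2,N)$ and $\Sigma=\sum_{i\le N_*+3/4}(1-w_i)\zeta_i^2$. We claim that

$$p\ge N^2/2\quad\text{implies}\quad p\to\infty\ \text{ and }\ \mathbf E\Sigma\le1+o(1).\tag{19}$$

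The first assertion follows from $N^p\to\infty$. If $N<2$, then $\mathbf E\Sigma\le N^{-p}+1$. If $N\ge2$, all indices in $\Sigma$ except the last satisfy $i\le N-1/4$. Then $\mathbf E\Sigma\le1+Ne^{-p/(4N)}$, and the last term tends to zero because $N\le\sqrt{2p}$. This proves (19).

Passing to subsequences, it suffices to show that $\limsup\mathbf E\check L\le d$ in the following three cases. In the first two, $N\to\infty$, so the event $\mathcal E^c$ of Lemma 3 contributes $o(1)$ by (18). On $\mathcal E$, relation (9) gives

$$|\hat p-p|\le1/10,\qquad |\log(\hat N/N)|\le1/(9p).$$

*Case 1: $N\to\infty$ and $p<N^2/2$.* On $\mathcal E$ we have $\hat p<0.55N^2<e^{-2/9}N^2\le\hat N^2$. Hence $\check L=L$ there, and $\mathbf E\check L\le d+o(1)$ by Theorem 1.

*Case 2: $N\to\infty$ and $p\ge N^2/2$.* On $\mathcal E$ we have $|\hat N-N|\le CN/p\to0$, so eventually $\check L\le L+\Sigma$ there. Theorem 1 gives $\mathbf EL\to0$, and (19) gives $\mathbf E\check L\le1+o(1)$.

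*Case 3: $N$ is bounded.* Then $p\to\infty$. By Lemma 1, $\hat N$ and $\hat G$ are bounded in probability. The definition of $G$ gives $\hat\delta_i\le\hat G+1$ and $e^{-\hat\delta_i}\le e+2\hat G/\zeta_i^2$. Thus $\hat\delta_1$ and $\hat\delta_2$ are bounded in probability. Since $|\log(1+s)-\log^+s|\le\log2$, we obtain

$$\hat p\log^+(\hat N/i)=p\log^+(N/i)+O_P(1),\qquad i=1,2.$$

For $i=1$ the right-hand side tends to infinity. Hence $\hat p\to\infty$ in probability, and with probability tending to one we have $\hat N>1$ and $\hat p\ge\hat N^2$. Divide the relation for $i=2$ by that for $i=1$, and use

$$\frac{\log^+(x/2)}{\log x}=1-\frac{\log2}{\log\max(2,x)},\qquad x>1.$$

This shows that $\nu=N_*+1/2+o_P(1)$. With probability tending to one, therefore, $N_*+1/4\le\nu\le N_*+3/4$ and

$$\check L\le\Sigma+2U\sum_{i>\nu}i\big[(\hat N/i)^{2\hat p}+(N/i)^{2p}\big].$$

Here we used $Y_i^2\le2\zeta_i^2\le2Ui$ for $i>N$. The last sum tends to zero in probability, because $\nu\ge\max(N,\hat N)+1/4$ and both exponents tend to infinity. By (18), $\check L$ is uniformly integrable. Thus $\mathbf E(\check L-\Sigma)_+\to0$, and (19) gives $\mathbf E\check L\le1+o(1)$. △

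## 3. AUXILIARY RESULTS

Let $\phi(\delta)=\delta+e^{-\delta}-1$ for $\delta\ge-1$, and $\phi(\delta)=\phi(-1)$ for $\delta<-1$. Then $\phi(\delta)\ge c\min(\delta^2,1)$. We measure the distance from $\gamma$ to a trial value $\gamma'$ by

$$G=\sum_i\Big[\phi(\delta_i)+\frac12\zeta_i^2\big(e^{-\delta_i}-e\big)_+\Big].$$

This sum is finite, since $|\delta_i|\le s_i+s_i'$. Put $M=\max(N,1)$.

**Lemma 1.** *For all $n>1$ and $\gamma\in\Gamma_d$, the function $Z_n$ is almost surely bounded below on $\bar\Gamma_d$. With $L$ and $K$ defined by* (14),

$$\hat G=\mathcal O(M^{3/4}),\qquad \hat N=\mathcal O(M),\qquad L+|K|=\mathcal O(M).$$

**Proof.** Let $T$ be the maximum of 1 and the numbers $\log(2/\zeta_i^2)$, $i\le N$. One of the two coefficients in the definition of $\zeta_i$ is at least $2^{-1/2}$, so the densities of the $\zeta_i$ are uniformly bounded. Hence $\mathbf P(T>t)\le CMe^{-t/2}$ and $T=\mathcal O(\log(2M))$.

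Consider the $i$th term of (7). If $\delta_i\ge0$, it equals

$$\phi(\delta_i)-\eta_i\int_0^{\delta_i}e^{-t}dt.$$

If $\delta_i<0$, it equals $\int_0^{-\delta_i}(\zeta_i^2e^t-1)\,dt$. On this range of integration,

$$\zeta_i^2e^t-1\ \ge\ \begin{cases}e^t-1+e^t\eta_i,&t\le1,\\ \frac12\zeta_i^2e^t+\eta_i,&1<t\le T,\\ \frac12\zeta_i^2e^t,&t>T.\end{cases}$$

The last line uses the fact that $\delta_i<-1$ forces $s_i>1$, that is, $i<N$.

For $t>0$ let $P_t=\{i\le k:\delta_i>t\}$ and $Q_t=\{i\le k:\delta_i<-t\}$. The $k$th partial sums of $F$ and $G$ then satisfy

$$F_k\ge G_k-\int_0^\infty e^{-t}\Big|\sum_{i\in P_t}\eta_i\Big|\,dt-e\int_0^T\Big|\sum_{i\in Q_t}\eta_i\Big|\,dt.\tag{20}$$

Each $P_t$ is an interval of integers. Indeed, $\delta_i>t$ means that the function

$$x\mapsto(N'/x)^{p'}-e^t(N/x)^p-(e^t-1)$$

is positive at $x=i$. Its derivative changes sign at most once, and its limit at infinity is negative, so it is positive on an interval. The same argument applies to $Q_t$.

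Since $-s_i\le\delta_i\le s_i'$, the intervals $P_t$ and $Q_t$ lie below $N't^{-1/p'}$ and $Nt^{-1/p}$, respectively. The sum of the $\eta_i$ over an interval below $x$ is at most $2Ux^{2/3}$ in absolute value. Also $t^{-2/(3p')}\le\max(1,t^{-8/9})$ because $p'\ge3/4$, and likewise for $p$. Letting $k\to\infty$ in (20), we obtain

$$F\ge G-CU\big(N'^{\,2/3}+TM^{2/3}\big).$$

If $N'\ge4M$, then for $N'/2\le i\le N'$ we have $s_i'\ge1$ and $s_i\le1/2$, so $\delta_i\ge\log(4/3)$. There are at least $N'/4$ such indices. Therefore $N'\le4M+CG$ in all cases, and

$$F\ge G-CU\big(G^{2/3}+TM^{2/3}\big)\tag{21}$$

simultaneously for all $\gamma'\in\bar\Gamma_d$. In particular, $Z_n$ is bounded below. At $\gamma'=\hat\gamma$ we have $F\le1$, so (21) gives

$$\hat G\le C\big(U^3+UTM^{2/3}\big)=\mathcal O(M^{3/4}),\qquad \hat N\le4M+C\hat G=\mathcal O(M).$$

It remains to bound $L$ and $K$. By (8), the $i$th term of $L$ is at most $\zeta_i^2$ if $\hat\delta_i\ge0$. If $\hat\delta_i<0$, it is at most $\zeta_i^2e^{-\hat\delta_i}$, because $(1-w_i)e^{-\hat\delta_i}=1-\hat w_i\le1$. Thus the terms of $L$ with $i\le N$ sum to at most

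$$e\sum_{i\le N}\zeta_i^2+2\hat G=\mathcal O(M).$$

By the Cauchy–Schwarz inequality, the corresponding part of $K$ is also $\mathcal O(M)$. For $i>N$ we have

$$|Y_i|\le\sqrt2\,|\zeta_i|,\qquad w_i\le M/i\le1,\qquad |\hat w_i-w_i|\le(1+\hat N/M)(M/i)^{3/4}.$$

These indices therefore contribute to $L+|K|$ at most

$$C(1+\hat N/M)^2\sum_{i>N}(M/i)^{5/4}(\zeta_i^2+\chi_i^2)=\mathcal O(M).\qquad\triangle$$

**Lemma 2.** *Let $N\ge N_0$, and let the $z_i$ be as in* (3). *Then the series*

$$\Phi(h)=\sum_iz_im_i(h^\top g_i)$$

*converges in the norm of $C^2(B)$ in the mean of every order, and $\|\Phi\|_{C^2(B)}=\mathcal O(\sqrt N)$.*

**Proof.** For $q>2\ge d$ and $f\in C^1(B)$, the Sobolev embedding theorem gives

$$\sup_B|f|^q\le C_q\int_B\big(|f|^q+|\nabla f|^q\big).$$

Apply this to the partial derivatives of order at most two of the block $k\le i\le l$ of the series, and take expectations. By (3) and (10), the $C^2(B)$ norm of the block is

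$$\mathcal O\Big(\Big[\sum_{k\le i\le l}w_i^2e^{|g_i|/5}(1+|g_i|)^6\Big]^{1/2}\Big).$$

Both assertions now follow from (4). △

**Lemma 3.** *Let $N\ge N_0$, $\hat\gamma=\gamma_{\hat h}$, and $h^\circ=I^{-1}\sum_iw_i\eta_ig_i$. There is an event $\mathcal E$ such that $\mathbf P(\mathcal E^c)\le C_qN^{-q}$ for every $q$, $\hat h\in B$ on $\mathcal E$, and*

$$|\hat h-h^\circ|\,\mathbf 1_{\mathcal E}=\mathcal O(\alpha_nN^{-1/2}).$$

**Proof.** For $N/2\le i\le N$ we have $w_i\ge1/2$ and $|g_i|^2\le2$. Hence $|\delta_i|\ge c\min(|h^\top g_i|,1)$, and

$$\phi(\delta_i)\ge\frac{c\,(h^\top g_i)^2}{\max(1,2|h|^2)}.$$

By (4), $G\ge cN\min(|h|^2,1)$ for every trial value. Lemma 1 and Markov's inequality then give $\mathbf P(|\hat h|>r_0)\le C_{q,r_0}N^{-q}$ for each $r_0>0$.

Let $f_i(x)=\log(1-w_i+w_ie^x)-m_i(x)$. By (7),

$$F(h)=\sum_if_i(h^\top g_i)-\sum_i\eta_im_i(h^\top g_i).\tag{22}$$

Since $f_i^{(1)}=\omega_im_i$, we have $f_i(0)=f_i^{(1)}(0)=0$ and $f_i^{(2)}(0)=w_i^2$. By (10), $|f_i^{(j)}(x)|\le C_jw_i^2e^{2|x|}$. Apply (4) to the first sum in (22) and Lemma 2 to the second. It follows that $F\in C^2(B)$ and

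$$\nabla F(0)=-Ih^\circ,\qquad \|\nabla^2F(h)-I\|\le C_1N|h|+W\quad(h\in B),\tag{23}$$

where $W=\mathcal O(\sqrt N)$ does not depend on $h$.

Let $c_0N$ be the lower bound for the eigenvalues of $I$. Choose a constant $r_0\le1/10$ with $C_1r_0\le c_0/4$, and put

$$\mathcal E=\big\{|\hat h|\le r_0,\ |h^\circ|\le r_0,\ W\le c_0N/4\big\}.$$

Since $h^\circ=\mathcal O(N^{-1/2})$, this event has the required probability.

On $\mathcal E$, the eigenvalues of $\nabla^2F$ are at least $c_0N/2$ throughout the ball of radius $r_0$. By (6),

$$n^{-1}\ge F(\hat h)-F(h^\circ)\ge-|\nabla F(h^\circ)|\,|\hat h-h^\circ|+\frac{c_0N}4|\hat h-h^\circ|^2.$$

By (23), on $\mathcal E$ we also have

$$|\nabla F(h^\circ)|\le(C_1N|h^\circ|+W)|h^\circ|=\mathcal O(1).$$

Solving the quadratic inequality gives $|\hat h-h^\circ|\mathbf 1_{\mathcal E}=\mathcal O\big(N^{-1}+(nN)^{-1/2}\big)$, as required. △
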